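# Exponential Consensus and Near-Nash Learning in Analytic Multi-agent Differential Games via Fuzzy Adaptive Dynamic Programming under a Small-Gain Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang, Zhang, Yang and Luo proposed single-critic fuzzy adaptive dynamic programming (ADP) for a leader-following differential game. Their main theorem gives uniform ultimate boundedness, and it presupposes persistent excitation and a solution of the coupled Hamilton–Jacobi (HJ) equations. We change the critic and its update law and prove a stronger conclusion without either premise. We require known real-analytic dynamics, a leader confined to a compact set, and an explicit small-gain condition on a tube around the leader. On that tube, for every learning gain and critic size, the consensus errors tend to zero exponentially and the weights converge exponentially. The learned policies approach a feedback Nash equilibrium up to an explicit error that vanishes as the critic is refined. Once small, this error also bounds the profit from a unilateral deviation within the tube. We verify the condition for contracting drifts with expensive control, for all stabilizable agents on acyclic graphs, and, with graded control weights and a common state weight, for stabilizable agents with a common constant input range on every leader-rooted graph.

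**Index Terms:** Leader-following consensus, differential graphical game, fuzzy adaptive dynamic programming, feedback Nash equilibrium, exponential stability.

## I. Introduction

In leader-following consensus, agents that communicate over a directed graph must all track one reference trajectory. When each agent also minimizes its own cost, the problem becomes a differential graphical game [2]. Its feedback Nash equilibria are described by coupled HJ equations, which ADP approximates online.

Zhang et al. [1] treated nonlinear agents with one fuzzy critic per agent and no action network. Their main result [1, Theorem 3] states that the consensus and weight errors are uniformly ultimately bounded (UUB), and that each control ends within a constant of the ideal one. It assumes persistent excitation, a bounded approximation residual, and value functions that solve the HJ equations and depend only on the local errors. The bounds are not shown to shrink as the critic is refined.

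The closest later work is that of Kamalapurkar et al. [3]. They let each value function depend on all upstream agents and use a model to evaluate Bellman errors off the trajectory. They assume that a continuously differentiable equilibrium exists and prove ultimate boundedness. Vu and Doan [4] prescribe the value function, redesign the cost, and obtain fixed-time convergence to a residual set under finite excitation. Both papers allow unknown drifts, which we do not. For linear agents, Liu et al. [5] modify the cost to reconcile local information with the Nash property.

Solvability of the HJ system is a real obstacle. The system is in general not hyperbolic [6], and each policy iteration step differentiates the previous value function. Power-series methods go back to Al'brekht and Lukes for one player [7], and Papavassilopoulos and Cruz used analyticity for finite-horizon games [8]. For sparse stochastic games, estimates independent of the number of players are known in linear-quadratic [9], short-time [10], and open-loop or distributed [11] settings. These works do not analyze a plant controlled while learning.

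Our approach measures all errors in one norm on power series. A stable closed loop damps terms of degree $k$ at a rate proportional to $k$, which pays for the lost derivative. Duchon and Robert used this mechanism for Fourier modes [12]. We also borrow polynomial fuzzy models [13], continuous-time value iteration [14], Markov chain approximation [15], doubling of variables [16], and truncation to $\kappa$ hops [17].

Under Assumption 1 (analyticity and a small-gain condition on a tube), the contributions are as follows.

1. Ultimate boundedness is improved to exponential consensus and exponential weight convergence, with no excitation or rank condition and no upper limit on the learning gains (Theorem 3).
2. The distance to an exact feedback Nash equilibrium and the profit from deviating within the tube have explicit bounds that can be made arbitrarily small (Theorem 3).
3. The equilibrium is constructed, and policy iteration converges to it geometrically, for any leader motion in a compact invariant set (Theorems 1 and 2).

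Proposition 2 verifies the assumption in three settings, two of which allow unstable agents. Our hypotheses differ from those of [1], and our controller uses the leader's state, or an estimate of it, and multi-hop information. Proposition 1 shows that the value functions postulated in [1] generally do not exist, so some change is necessary.

Sections II and III give the notation and the error dynamics. Section IV treats the exact game, Section V presents the learning scheme, and Section VI proves the main theorem. Section VII contains examples.

## II. Preliminaries

### A. Graph Theory

There are $N$ agents. The weight $a_{ij}\ge0$, with $a_{ii}=0$, is positive when $j$ belongs to the neighbor set $N_i$. The pinning gains are $b_i\ge0$, and every agent is assumed reachable from the leader. Put
$$H_{ii}=h_i=b_i+\sum_ja_{ij},\qquad H_{ij}=-a_{ij}\quad(j\ne i).$$
Then $H$ is a nonsingular M-matrix, so its principal minors are positive and $H^{-1}\ge0$ entrywise [18]. Let $\mathrm d(i,j)\in[0,\infty]$ be the number of edges in a shortest directed path from $j$ to $i$.

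### B. Weighted Power Series

We write $|\cdot|$ for Euclidean and induced norms. The variable $y=(y_j)$ consists of vector blocks. Agent $i$ owns an *active* block $y_i$ and possibly a *passive* block $y_{N+i}$. In distances and in the norms below, the index $N+i$ is identified with $i$. Put $|y|_\infty=\max_j|y_j|$ and $\mathbb B=\{|y|_\infty\le1\}$.

A *series of order $o$ attached to $i$* is a sum $p=\sum_{|\alpha|\ge o}p_\alpha(q,y)$ involving only blocks with $\mathrm d(i,j)<\infty$. Each $p_\alpha$ is a polynomial, homogeneous of degree $\alpha_j$ in $y_j$, and continuous in a parameter $q$ from a compact set $\Sigma$. Values and costs have order 2. Gradients, vector fields and inputs have order 1, and input matrices have order 0.

Fix $\omega>1$, a rate $\lambda_j>0$ for each block, and a scale $\delta_i>0$ for each agent. Define $\underline\lambda=\min_j\lambda_j$ and
$$[p_\alpha]=\sup_{\Sigma\times\mathbb B}|p_\alpha|,\qquad \operatorname{rad}_i\alpha=\max_{\alpha_j>0}\mathrm d(i,j),\qquad \lambda(\alpha)=\sum_j\lambda_j\alpha_j,$$
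with $\operatorname{rad}_i0=0$. Set
$$\|p\|_i=\sum_\alpha\omega^{|\alpha|-o+\operatorname{rad}_i\alpha}[p_\alpha].$$
For tuples $W=(W_i)$ of scalar series of order 2, with $W_i$ attached to $i$, we use two complete norms:
$$\|W\|_X=\max_i\frac{\|W_i\|_i}{\delta_i},\qquad \|W\|_Y=\max_i\frac1{\delta_i}\sum_\alpha\lambda(\alpha)\,\omega^{|\alpha|-2+\operatorname{rad}_i\alpha}[W_{i,\alpha}].$$
A superscript $\circ$ on a norm means that $\omega$ is replaced by 1.

**Lemma 1.** The following hold, also when $\omega=1$.

1. $\|pp'\|_i\le\|p\|_i\|p'\|_i$ and $\|p\|_i\le\omega^{\mathrm d(i,j)}\|p\|_j$. Moreover, $|p|\le\|p\|_i|y|_\infty^o$ for $|y|_\infty\le\omega$.
2. $\sum_j\lambda_j\|\nabla_jW_i\|_i\le\delta_i\|W\|_Y$.
3. For vector fields $p_j$ attached to $j$,
$$\Big\|\sum_j\nabla_jW_i^Tp_j\Big\|_i\le\delta_i\|W\|_Y\max_j\frac{\|p_j\|_j}{\lambda_j}.$$

*Proof.* Part 1 follows term by term from homogeneity and the triangle inequality for $\mathrm d$.

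Kellogg's theorem [19] states that a real homogeneous polynomial $P$ of degree $k$ satisfies $\max|\nabla P|\le k\max|P|$ on the Euclidean unit ball. Hence $[\nabla_jW_{i,\alpha}]\le\alpha_j[W_{i,\alpha}]$, which gives part 2.

For part 3, a nonzero product $\nabla_jW_{i,\alpha}^Tp_{j,\alpha'}$ has $\alpha_j>0$, so $\mathrm d(i,j)\le\operatorname{rad}_i\alpha$. Its radius about $i$ is therefore at most $\operatorname{rad}_i\alpha+\operatorname{rad}_j\alpha'$, and its degree is $|\alpha|+|\alpha'|-1$. Its weight is thus at most the product of the weights of $W_{i,\alpha}$ and $p_{j,\alpha'}$. Apply Kellogg's bound and sum. ∎

### C. Polynomial Fuzzy Model

Let $\Omega\subset\mathbb R^n$ be compact and $0<\tau\le1$. Choose finitely many centers $\xi_l\in\Omega$, $l\in\mathcal L$, and continuous membership functions $\mu_l\ge0$ on $\Omega$ such that
$$\sum_l\mu_l=1,\qquad \mu_l(\xi)>0\ \Rightarrow\ |\xi-\xi_l|\le\tau^{3/2}.$$
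Rule $l$ reads "IF $\xi$ is $\mu_l$, THEN the output is the polynomial $\theta_l(y)$." The model output is $\sum_l\mu_l(\xi)\theta_l(y)$.

**Remark 1.** The hyperbolic model of [1] is a sum of functions of single coordinates. Its mixed differences vanish, so its uniform distance from $x_1x_2$ on $[-1,1]^2$ is at least 1. Value functions contain such cross terms, which is why we use polynomial consequents.

## III. Consensus Error Dynamic System

As in [1], the agents and the leader obey
$$\dot x_i=f(x_i)+g_i(x_i)u_i,\qquad \dot\xi=f(\xi).\tag{1}$$
The leader moves in a compact forward-invariant set $\Omega$ with flow $\phi_t$. The maps $f$ and $g_i$ are known and real-analytic near $\Omega$. We write $\mathcal Dp(\xi)=\frac{d}{dt}p(\phi_t\xi)|_{t=0+}$. "Smooth" means smooth near $\Omega$.

The tracking errors are $z_i=x_i-\xi$, and the local consensus errors are $e_i=\sum_jH_{ij}z_j$. For smooth invertible matrices $T_i(\xi)$, let $T_i(\xi)z_i$ be either $y_i$ or the pair $(y_{N+i},y_i)$. In the second case, the rows of $T_i(\xi)g_i(x)$ belonging to the passive block must vanish identically. Then
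$$\dot y_j=F_j(\xi,y)+G_j(\xi,y)u_j,\qquad F_j(\xi,0)=0,\tag{2}$$
where $F_j$ and $G_j$ involve only the blocks of their owner. For passive blocks, all terms containing an input are omitted. We call $\Omega\times\mathbb B$ the *tube*.

**Definition 1.** A smooth pair $(A(\xi),B(\xi))$ is *stabilizable* if there is a constant $C$ such that, for every $\xi\in\Omega$ and $z(0)$, some input to $\dot z=A(\phi_t\xi)z+B(\phi_t\xi)u$ gives $\int_0^\infty(|z|^2+|u|^2)\,dt\le C|z(0)|^2$. Agent $i$ is stabilizable if $(\partial f/\partial x,g_i)$ is.

For a leader at rest this is the usual notion.

## IV. Optimal Coordination Control

### A. The Coupled HJ Equations

The costs are those of [1]:
$$J_i=\int_0^\infty U_i\,dt,\qquad U_i=e_i^TQ_{ii}e_i+\sum_ju_j^TR_{ij}u_j .$$
The weights are symmetric, with $Q_{ii},R_{ii}>0$, $R_{ij}\ge0$, and $R_{ij}=0$ for $j\notin N_i\cup\{i\}$. A tuple $V=(V_i(\xi,y))$ generates the policies
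$$u_j=-\tfrac12R_{jj}^{-1}G_j^T\nabla_jV_j.\tag{3}$$
With these policies, the coupled HJ equations are
$$\mathcal DV_i+\sum_j\nabla_jV_i^T(F_j+G_ju_j)+U_i=0.\tag{4}$$

**Proposition 1.** Let $j\in N_i$ and $R_{ij}>0$. Suppose that positive definite $C^1$ functions $V_k(e_k)$ solve (3)–(4) at some $\xi$ for all small $z$. Then $g_j(\xi)=0$.

*Proof.* Since $H$ is invertible, we may take $e_j$ small and $e_k=0$ for $k\ne j$. Then $\nabla V_i(e_i)=0$, so (4) gives $U_i=0$ and $u_j=0$. Thus $g_j(x_j)^T\nabla V_j(e_j)=0$.

Given a vector $w$, minimize $V_j(e)-t\,w^Te$ over a small closed ball. As $t\downarrow0$ the minimizers tend to 0, so they are interior and satisfy $\nabla V_j=tw$. In the limit, $g_j(\xi)^Tw=0$. ∎

In [1] the graph is strongly connected and $R_{ij}>0$ on every edge. For $N\ge2$, the ansatz $V_i(e_i)$ therefore forces every input matrix to vanish along the leader's path. This is a nonlinear counterpart of the conflict noted in [5]. Following [3], we let the values depend on $(\xi,y)$.

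Choose initial critics $\bar V_i$, which are quadratic forms in $y$ attached to $i$ with smooth coefficients. Choose also smooth matrices $A_j(\xi)$. Let $\bar u$ be the policy (3) of $\bar V$, and let $\rho_i$ be the left side of (4) at $\bar V$. Define
$$\tilde F_j=F_j+G_j\bar u_j-A_jy_j,\qquad c_{ij}=G_j^T\nabla_j\bar V_i+2R_{ij}\bar u_j,\qquad \nu_j=\frac{\delta_j\|R_{jj}^{-1}G_j^T\|_j}{2\lambda_j},$$
where norms are taken with $\Sigma=\Omega$. Note that $c_{ii}=0$. Put
$$\gamma_1=\max_j\frac{\|\tilde F_j\|_j}{\lambda_j},\qquad \gamma_2=\max_j\frac{\|G_j\|_j\nu_j}{\lambda_j},$$
$$\gamma_3=\max_i\frac1{\delta_i}\sum_{j:\,\mathrm d(i,j)<\infty}\omega^{\mathrm d(i,j)}\big(\|c_{ij}\|_i\nu_j+2|R_{ij}|\nu_j^2\big).$$

**Assumption 1.** The objects $T_i,\bar V_i,A_j,\lambda_j,\delta_i,\omega$ and a number $\gamma\in(0,1)$ are chosen so that:

1. $f$ and $g_i$ extend holomorphically to a neighborhood of the set of points $\xi+z_i$ with $\xi\in\Omega$ and complex $y$, $|y|_\infty\le\omega$.
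2. $A_j+A_j^T\le-2\lambda_jI$ on $\Omega$.
3. The small-gain inequalities hold:
$$\|\rho\|_X<1-\gamma,\qquad \gamma_1+2\gamma_2+\gamma_3\le\gamma.\tag{5}$$

By item 1 and Cauchy's estimates, $\rho_i,\tilde F_j,G_j,c_{ij}$ and their difference quotients in $\xi$ have finite norms. The assumption involves only the model and the chosen objects. From now on,
$$\sigma=(1-\gamma)\underline\lambda .$$

**Proposition 2.** Fix matrices $R_i^0>0$. Assumption 1 can be satisfied in each of the following cases.

**(a) Contracting drift, any graph.** Some smooth $S(\xi)>0$ satisfies $\mathcal DS+(\partial f/\partial x)^TS+S(\partial f/\partial x)<0$ on $\Omega$, and $R_{ii}=R_i^0/s$ with $s>0$ small enough. The other data are arbitrary.

**(b) Weak cycles.** The agents are stabilizable, and the matrix
$$\Gamma_{ij}=a_{ij}/h_i+|R_{ij}|^{1/2}\quad(j\ne i),\qquad \Gamma_{ii}=0,$$
has spectral radius below a number $\eta_0>0$. This number depends only on $f$, $\Omega$ and the set of triples $(g_i,h_i^2Q_{ii},R_{ii})$. On an acyclic graph, with any weights, Assumption 1 can be satisfied if and only if the agents are stabilizable.

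**(c) Graded weights, any graph.** The agents are stabilizable, the range of $g_i(x)$ is one nonzero subspace for all $i$ and all $x$ near $\Omega$, and $Q_{ii}=Q$. With $s_i=s^{N+1-i}$ and $s>0$ small enough,
$$R_{ii}=s_i^2R_i^0,\qquad |R_{ij}|\le s\,s_j^2\quad(j\ne i).$$
Suppose in addition that the $g_i$ are constant, $f$ is entire, and its nonlinear terms lie in that subspace. Then any prescribed bounded set of errors $z$ lies in the tube once $s$ is small enough.

The proof is in the Appendix.

Write $V=\bar V+W$ and $v_j(Z)=-\frac12R_{jj}^{-1}G_j^T\nabla_jZ_j$. Under the inputs $u=\bar u+v(Z)$, the left side of (4) equals $(\mathcal D+\mathcal A)W_i+\mathcal N_i(W,Z)$. Here $\mathcal AW_i=\sum_j\nabla_jW_i^TA_jy_j$ and, with $v=v(Z)$,
$$\mathcal N_i(W,Z)=\rho_i+\sum_j\big[\nabla_jW_i^T(\tilde F_j+G_jv_j)+c_{ij}^Tv_j+v_j^TR_{ij}v_j\big].$$
With $\mathcal N(W)=\mathcal N(W,W)$, the HJ equations become
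$$(\mathcal D+\mathcal A)W+\mathcal N(W)=0.\tag{6}$$
Assumption 1 is in force through Section VI. The *unit ball* means $\{\|W\|_Y\le1\}$. For a general parameter set $\Sigma$, the coefficients are evaluated at a continuous function $\xi(q)\in\Omega$.

**Lemma 2.** Put $\gamma_0=\gamma_1+\gamma_2$. On the unit ball, $\|\mathcal N(W,Z)\|_X\le\|\rho\|_X+\gamma<1$. For every continuous weight $\varpi(q)>0$,
$$\Big\|\frac{\mathcal N(W,Z)-\mathcal N(W',Z')}{\varpi}\Big\|_X\le\gamma_0\Big\|\frac{W-W'}{\varpi}\Big\|_Y+(\gamma-\gamma_0)\Big\|\frac{Z-Z'}{\varpi}\Big\|_Y.\tag{7}$$
Inequality (7) also holds in the $\circ$ norms.

*Proof.* Lemma 1 gives $\|v_j(Z)\|_j\le\nu_j\|Z\|_Y$. With $v'=v(Z')$, component $i$ of the difference is
$$\sum_j\nabla_j(W_i-W_i')^T(\tilde F_j+G_jv_j)+\sum_j\nabla_jW_i'^TG_j(v_j-v_j')+\sum_j\big(c_{ij}+R_{ij}(v_j+v_j')\big)^T(v_j-v_j').$$
Each term contains one difference, which we divide by $\varpi$. By Lemma 1, the three sums contribute the constants $\gamma_0$, $\gamma_2$ and $\gamma_3$. This proves (7). Replacing $\omega$ by 1 only decreases the norms of the other factors. The first claim is the case $W'=Z'=0$, $\varpi=1$. ∎

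**Lemma 3.** Let $u_j=\bar u_j+v_j+w_j$ with $|v_j|\le\nu_j|y|_\infty$. While $m=|y|_\infty\le\omega$,
$$\dot m\le-\sigma m+\max_j\|G_j\|_j|w_j|\quad\text{a.e.}\tag{8}$$

*Proof.* We have $\dot y_j=A_jy_j+\tilde F_j+G_jv_j+G_jw_j$ and $|\tilde F_j+G_jv_j|\le\gamma\lambda_jm$. Almost everywhere, $\dot m$ is the derivative of $|y_j|$ for a block with $|y_j|=m$. That derivative is at most $-(1-\gamma)\lambda_jm+|G_jw_j|$. ∎

### B. Nash Equilibrium

**Definition 2.** Fix the feedback policies of the other agents. A locally square-integrable input $u_i$ is *admissible* if $y$ stays in $\mathbb B$ and tends to 0. A tuple of policies is a *feedback Nash equilibrium on the tube* if, from every point of the tube, each policy minimizes its agent's cost among admissible inputs.

**Theorem 1.** Under Assumption 1, (6) has exactly one solution $W^*$ in the unit ball. The policies $u^*=\bar u+v(W^*)$ form a feedback Nash equilibrium on the tube, with values $V^*=\bar V+W^*$.

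*Proof.* Let $\Phi(t,\xi)$ be the block-diagonal transition matrix of $\dot y_j=A_j(\phi_t\xi)y_j$. Its block $j$ has norm at most $e^{-\lambda_jt}$. Define
$$\mathcal Rp(\xi,y)=\int_0^\infty p(\phi_t\xi,\Phi(t,\xi)y)\,dt .$$
This operator preserves multi-degrees and continuity in $\xi$, and $[\mathcal Rp_\alpha]\le[p_\alpha]/\lambda(\alpha)$. Hence $\|\mathcal Rp\|_Y\le\|p\|_X$. Differentiating along $(\phi_t\xi,\Phi y)$ gives $(\mathcal D+\mathcal A)\mathcal Rp=-p$.

By Lemma 2, $\mathcal R\mathcal N$ is a contraction of the unit ball. Its fixed point $W^*$ solves (6). Conversely, integrating (6) along $(\phi_t\xi,\Phi y)$ shows that every solution in the ball is a fixed point.

The series for $\nabla W^*$ and $\mathcal DW^*=-\mathcal AW^*-\mathcal N(W^*)$ converge uniformly, so the chain rule applies. Put $v^*=v(W^*)$. For arbitrary inputs $u_j=u_j^*+\Delta_j$, equations (3)–(4) give
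$$\frac{d}{dt}V_i^*+U_i=\Delta_i^TR_{ii}\Delta_i+\sum_{j\ne i}\big(G_j^T\nabla_jW_i^*+c_{ij}+R_{ij}(2v_j^*+\Delta_j)\big)^T\Delta_j.\tag{9}$$
Lemma 3 shows that $u^*$ is admissible. If only agent $i$ deviates, integration yields $J_i=V_i^*(\xi(0),y(0))+\int_0^\infty\Delta_i^TR_{ii}\Delta_i\,dt$. ∎

### C. Policy Iteration

Start from $V^0=\bar V$ and repeat two steps.

**Step 1.** Obtain $u^k$ from $V^k$ by (3).

**Step 2.** Let $V_i^{k+1}$ be the cost of $u^k$ to agent $i$.

**Theorem 2.** Under Assumption 1, every $u^k$ is admissible on the tube and $\|V^k-V^*\|_Y\le\gamma^k$.

*Proof.* Suppose $W^k=V^k-\bar V$ lies in the unit ball. Then $u^k$ is admissible by Lemma 3. The contraction $W\mapsto\mathcal R\mathcal N(W,W^k)$ has a fixed point in the ball. Integrating its equation along the closed loop identifies it with $W^{k+1}$. By (7),
$$(1-\gamma_0)\|W^{k+1}-W^*\|_Y\le(\gamma-\gamma_0)\|W^k-W^*\|_Y .$$
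Finally, $(\gamma-\gamma_0)/(1-\gamma_0)\le\gamma$. ∎

## V. Fuzzy Approximate Solutions of the Coupled HJ Equations

Fix an integer $\kappa\ge1$. Let $\Pi_i$ keep the terms with $2\le|\alpha|\le\kappa+1$ and $\operatorname{rad}_i\alpha\le\kappa$. Every discarded term has weight at least $\omega^\kappa$, so
$$\|(I-\Pi)p\|_X^\circ\le\omega^{-\kappa}\|p\|_X.\tag{10}$$

Agent $i$ has one critic and no action network:
$$\hat V_i=\bar V_i+\sum_l\mu_l(\xi)\,\theta_{il}(t,y),\qquad \hat u_i=-\tfrac12R_{ii}^{-1}G_i^T\nabla_i\hat V_i.\tag{11}$$
Its weights are the finitely many coefficients of the polynomials $\theta_{il}=\Pi_i\theta_{il}$. Write $\theta_l=(\theta_{il})_i$.

Let $\mathcal F(\xi;W)$ denote $\mathcal AW+\mathcal N(W)$ with coefficients evaluated at $\xi$. The leader's motion is represented by the temporal difference
$$(\mathcal D_\tau\theta)_l=\frac1\tau\sum_{l'}\mu_{l'}(\phi_\tau\xi_l)\,(\theta_{l'}-\theta_l).$$
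With arbitrary gains $a_i>0$, the update law is
$$\dot\theta_{il}=a_i\big[(\mathcal D_\tau\theta_i)_l+\Pi_i\mathcal F_i(\xi_l;\theta_l)\big],\qquad\theta_{il}(0)=0.\tag{12}$$
The bracket is the truncated Bellman residual at the rule center. The law runs while (11) controls the plant. As in [3], the residual is computed from a model, so no probing signal is injected.

**Remark 2.** In cases (a) and (b) of Proposition 2, $\bar V_i$ involves only agent $i$. Then (11)–(12) use only $\xi$ and the states, weights and models of agents within $\kappa$ hops. In case (c), $\bar V_i$ may involve any agent upstream of $i$. Corollary 1 replaces $\xi$ by a distributed estimate.

## VI. Stability Analysis

The map $\mathcal F$ is polynomial in coefficients whose difference quotients in $\xi$ have finite norms. Changing one coefficient at a time and applying Lemma 1 gives a constant $\Lambda$, independent of $\kappa$ and $\tau$, such that
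$$\big\|(\mathcal F(\xi;W)-\mathcal F(\xi';W))/\varpi\big\|_X^\circ\le\Lambda.\tag{13}$$
This holds whenever $\|W\|_Y\le1$ and $\xi,\xi',\varpi$ are continuous functions of $q$ with $\varpi>0$ and $\varpi\ge\min\{1,|\xi-\xi'|\}$.

Let $M_f=\max_\Omega|f|$, and let $L_f$ be a Lipschitz constant of $f$ on $\Omega$. Put
$$K_f=2L_f+1+\tfrac12L_fM_f+(M_f+1)^2,\qquad \beta=\min\{\tfrac12,\sigma/K_f\},\qquad a=\min_ia_i,$$
$$\epsilon(t)=\frac2{1-\gamma}\Big[e^{-a\sigma t}+(1+\Lambda)(\omega^{-\kappa}+2\tau^\beta)\Big].\tag{14}$$

**Lemma 4.** Let $\Sigma_0\subset\Sigma$ be closed, possibly empty. Let $\mathcal G_i$ be linear operators in the variable $q$ such that $\mathcal G_i\psi(q)\le0$ whenever $\psi$ attains its maximum over $\Sigma$ at $q\notin\Sigma_0$. Let $\varpi>0$ be continuous with $\mathcal G_i\varpi\le\varsigma\varpi$, where $0\le\varsigma<2\underline\lambda$. If $(\mathcal G_i+\mathcal A)D_i=-p_i$ for all $i$, then
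$$\|D/\varpi\|_Y\le\big\|(D/\varpi)|_{\Sigma_0}\big\|_Y+\frac{\|p/\varpi\|_X}{1-\varsigma/(2\underline\lambda)}.$$
The same holds in the $\circ$ norms. For $\varsigma=\sigma$, the denominator is $(1+\gamma)/2$.

*Proof.* The equation separates by multi-degree. Let $|D_{i,\alpha}|/\varpi$ attain its maximum $M$ over $\Sigma\times\mathbb B$ at $(q,y)$. If $q\in\Sigma_0$, the boundary term accounts for $M$.

Otherwise, change signs so that $D_{i,\alpha}=M\varpi$ there. Then $D_{i,\alpha}(\cdot,y)-M\varpi$ is maximal at $q$, so $\mathcal G_iD_{i,\alpha}\le\varsigma M\varpi$. The curve with blocks $e^{t(A_j+\lambda_jI)}y_j$ stays in $\mathbb B$ for $t\ge0$. Differentiating along it and using Euler's identity gives $\mathcal AD_{i,\alpha}\le-\lambda(\alpha)M\varpi$. Therefore
$$(\lambda(\alpha)-\varsigma)M\le[p_{i,\alpha}/\varpi].$$
Use $\lambda(\alpha)\ge2\underline\lambda$ and sum over $\alpha$. ∎

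**Theorem 3.** Let Assumption 1 hold. Apply (11)–(12) to (1), with any $\kappa\ge1$, $\tau\in(0,1]$ and $a_i>0$, starting anywhere in the tube.

**(I) Consensus.** For all $t\ge0$,
$$|y(t)|_\infty\le e^{-\sigma t}|y(0)|_\infty .$$
Hence all $e_i$ and $x_i-\xi$ tend to zero exponentially.

**(II) Weights.** The law (12) has a unique equilibrium $\theta^\infty$ in the unit ball, and
$$\|\theta(t)-\theta^\infty\|_Y\le\frac{2}{1-\gamma}e^{-a\sigma t}.$$

**(III) Policies and values.** For all $t\ge0$ and at every point of the tube,
$$|\hat u_i-u_i^*|\le\nu_i\,\epsilon(t)|y|_\infty,\qquad |\hat V_i-V_i^*|\le\frac{\delta_i}{2\underline\lambda}\,\epsilon(t)|y|_\infty^2 .$$

**(IV) Nash gap.** Suppose $\epsilon(t_0)\,\delta_i\|G_i\|_i^2\le\sigma^2\lambda_{\min}(R_{ii})$. For costs counted from time $t_0$ and every admissible $u_i$,
$$J_i(\hat u_i,\hat u_{-i})\le J_i(u_i,\hat u_{-i})+\frac{2\delta_i}{\sigma}\,\epsilon(t_0)\,|y(t_0)|_\infty^2 .$$

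*Proof.* **Step 1: the weights stay in the unit ball.** Take $\Sigma=[0,t_f]\times\mathcal L$, $\Sigma_0=\{0\}\times\mathcal L$ and $\mathcal G_i=\mathcal D_\tau-a_i^{-1}\partial_t$. Since $\mathcal A$ preserves multi-degrees, (12) reads
$$(\mathcal G_i+\mathcal A)\theta_i=-\Pi_i\mathcal N_i(\theta),$$
with coefficients evaluated at $\xi_l$. The norm $\|\theta\|_Y$ over $\Sigma$ is continuous in $t_f$ and starts at 0. While it is at most 1, Lemma 2 and Lemma 4 with $\varpi=1$, $\varsigma=0$ bound it by $\|\rho\|_X+\gamma<1$. So it never reaches 1, and $\theta$ exists for all time.

Now $\hat v_i=\hat u_i-\bar u_i$ is a convex combination of the $v_i(\theta_l)$. Hence $|\hat v_i|\le\nu_i|y|_\infty$, and Lemma 3 gives (I).

**Step 2: the weights converge.** Apply Lemma 4 with $\Sigma=\mathcal L$, $\mathcal G_i=\mathcal D_\tau$, $\varpi=1$ and $\varsigma=0$. It shows that $\mathcal D_\tau+\mathcal A$ is injective on the finite-dimensional weight space. So it is invertible, and its inverse has norm at most 1 from $X$ to $Y$. By Lemma 2, $-(\mathcal D_\tau+\mathcal A)^{-1}\Pi\mathcal N$ is a contraction of the unit ball. Its fixed point is $\theta^\infty$.

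Return to the setting of Step 1 with $D=\theta-\theta^\infty$ and $\varpi=e^{-a\sigma t}$. Then $\mathcal G_i\varpi\le\sigma\varpi$. Lemmas 2 and 4 show that $M=\|D/\varpi\|_Y$ satisfies
$$M\le1+\frac{2\gamma}{1+\gamma}M .$$
Thus $M\le2/(1-\gamma)$ for every $t_f$, which proves (II).

**Step 3: the limit is close to $W^*$.** We have not shown that $W^*$ is differentiable across leader trajectories. We therefore compare every $\xi$ with every center. Take $\Sigma=\Omega\times\mathcal L$, $\Sigma_0=\emptyset$ and $\mathcal G=\mathcal D+\mathcal D_\tau$. This operator meets the hypothesis of Lemma 4 because $\Omega$ is forward invariant.

Let $\psi=|\xi-\xi_l|^2+\tau$. If $\mu_{l'}(\phi_\tau\xi_l)>0$, then
$$|\xi_{l'}-\xi_l|\le(M_f+1)\tau,\qquad |\xi_{l'}-\xi_l-\tau f(\xi_l)|\le(1+\tfrac12L_fM_f)\tau^{3/2}.$$
Expanding $|\xi-\xi_{l'}|^2$ about $\xi_l$ gives
$$\mathcal G\psi\le2(\xi-\xi_l)^T(f(\xi)-f(\xi_l))+2(1+\tfrac12L_fM_f)|\xi-\xi_l|\sqrt\tau+(M_f+1)^2\tau\le K_f\psi .$$
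By concavity, $\mathcal G\psi^\beta\le\beta\psi^{\beta-1}\mathcal G\psi\le\sigma\psi^\beta$. So $\varpi=\omega^{-\kappa}+\psi^\beta$ satisfies $\mathcal G\varpi\le\sigma\varpi$. Since $\beta\le\frac12$, it also satisfies $\varpi\ge\min\{1,|\xi-\xi_l|\}$.

Put $D(\xi,l)=W^*(\xi)-\theta_l^\infty$. Subtracting the stationary form of (12) from (6) gives
$$-(\mathcal G+\mathcal A(\xi))D=\big[\mathcal N(\xi;W^*)-\mathcal N(\xi;\theta_l^\infty)\big]+\big[\mathcal F(\xi;\theta_l^\infty)-\mathcal F(\xi_l;\theta_l^\infty)\big]+(I-\Pi)\mathcal N(\xi_l;\theta_l^\infty).$$
The number $M=\|D/\varpi\|_Y^\circ$ is finite because $\varpi\ge\omega^{-\kappa}$. After division by $\varpi$, the three terms have $\|\cdot\|_X^\circ$ at most $\gamma M$, $\Lambda$ and 1, by (7), (13) and (10). Lemma 4 yields
$$M\le\frac{2}{1+\gamma}(\gamma M+\Lambda+1),\qquad\text{so}\qquad M\le\frac{2(1+\Lambda)}{1-\gamma}.$$

If $\mu_l(\xi)>0$, then $\varpi\le\omega^{-\kappa}+2\tau^\beta$. Combining this with (II) and averaging over the rules gives $\|\hat V-V^*\|_Y^\circ\le\epsilon(t)$ at each fixed $(t,\xi)$. Lemma 1 and $\lambda(\alpha)\ge2\underline\lambda$ now give (III).

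**Step 4: deviations.** Write $\epsilon=\epsilon(t_0)$, $m=|y|_\infty$ and $m_0=m(t_0)$. In (9), take $\Delta_j=\hat v_j-v_j^*$ for $j\ne i$. For $t\ge t_0$,
$$|\Delta_j|\le\nu_j\epsilon m,\qquad |2v_j^*+\Delta_j|\le2\nu_jm,\qquad \sum_j\lambda_j|\nabla_jW_i^*|\le\delta_im .$$
The sum in (9) therefore has modulus at most $(\gamma_2+\gamma_3)\epsilon\delta_im^2\le\epsilon\delta_im^2$.

If agent $i$ uses $\hat u_i$, then $\Delta_i^TR_{ii}\Delta_i\le2|R_{ii}|\nu_i^2\epsilon m^2$. This is covered by the unused term $j=i$ of $\gamma_3$. Integrating (9) and using (I), with $V_i^*$ evaluated at time $t_0$, we get
$$J_i(\hat u_i,\hat u_{-i})\le V_i^*+\epsilon\delta_im_0^2/(2\sigma).$$

If instead $u_i=u_i^*+\Delta_i$ is any admissible input, (8) gives
$$\frac d{dt}m^2\le-\sigma m^2+\sigma^{-1}\|G_i\|_i^2|\Delta_i|^2 .$$
Hence, for all $t\ge t_0$,
$$\int_{t_0}^tm^2\le\frac{m_0^2}{\sigma}+\frac{\|G_i\|_i^2}{\sigma^2}\int_{t_0}^t|\Delta_i|^2 .$$
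Integrate (9) again. By the hypothesis of (IV), $\int\Delta_i^TR_{ii}\Delta_i$ absorbs $\epsilon\delta_i$ times the last term. Letting $t\to\infty$ gives $J_i(u_i,\hat u_{-i})\ge V_i^*-\epsilon\delta_im_0^2/\sigma$. The two bounds prove (IV). ∎

**Corollary 1 (only pinned agents see the leader).** In Theorem 3, let the $\mu_l$ be Lipschitz and let $|y(0)|_\infty<1$. Let $\tilde f$ be a globally Lipschitz extension of $f|_\Omega$. Suppose agent $i$ runs the standard distributed observer
$$\dot{\hat\xi}_i=\tilde f(\hat\xi_i)-k\Big[\sum_ja_{ij}(\hat\xi_i-\hat\xi_j)+b_i(\hat\xi_i-\xi)\Big].$$
In (11), including the definition of $y$, it replaces $\xi$ by a measurably chosen point of $\Omega$ nearest to $\hat\xi_i$. For fixed initial estimates and large $k$, we have $|y(t)|_\infty\le e^{-\sigma t}$, (II) is unchanged, and the applied input differs from $\hat u_i$ by an exponentially decaying term.

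*Proof.* Let $p=H^{-1}\mathbf 1>0$ and $E=\max_i|\hat\xi_i-\xi|/p_i$. Differentiating at a maximizing index and using $Hp=\mathbf 1$ gives $\dot E\le-k'E$, where $k'=k/\max_ip_i-\operatorname{Lip}\tilde f$.

The law (12) does not use the leader's current state. The critic is a polynomial in the agents' states, with coefficients Lipschitz in $\xi$ uniformly in $t$. So while $y\in\mathbb B$, the input error is at most $Ce^{-k't}$, with $C$ independent of $k$. By (8),
$$|y(t)|_\infty\le e^{-\sigma t}\Big(|y(0)|_\infty+\frac{C\max_j\|G_j\|_j}{k'-\sigma}\Big).$$
For large $k$ the bracket is below 1, so $y$ never leaves $\mathbb B$. ∎

**Remark 3.** By (I) and (III), $\hat u_i-u_i^*$ tends to zero exponentially along the trajectory, even for the smallest critic. The residual constant for the control in [1, Theorem 3] is thus replaced by zero.

**Remark 4.** In case (a), suppose the agents and weights come from a fixed finite list and the number of neighbors is bounded. Then the tube radius, the constants in Theorem 3 and the number of weights per agent can be bounded independently of $N$. Each constant is determined by maxima of quantities that involve one agent and its neighbors.

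## VII. Examples

**Example 1 (the agents and weights of [1]).** Here
$$f(x)=\big(x_2-x_1^2x_2,\ -(x_1+x_2)(1-x_1)^2\big),\qquad g_i(x)=(0,k_ix_2^2),\quad |k_i|\le1.5,$$
with $Q_{ii}=I$, $R_{ii}=8.5$ and $R_{ij}=0.1$ on edges. We allow any $N$, unit edge and pinning weights, and at most four neighbors per agent.

Let $|x|_*^2=x_1^2+x_1x_2+x_2^2$. The linear part of $f$ contracts this norm at rate $\frac12$. Each of the forms $x_1,x_2,x_1+x_2$ is bounded by $(2/\sqrt3)|x|_*$, so the nonlinear part has the majorant $\Psi(t)=\frac83t^2+3.08t^3$. In particular, $\Omega=\{|x|_*\le0.03\}$ is forward invariant.

Take $|y_i|=|z_i|_*/r$ with $r=0.015$, and let $A_i$ represent the linear part of $f$. Take $\bar V=0$, $\omega=2$, $\lambda_i=\frac12$ and $\delta_i=1000r^2$. Since $|x|^2\le2|x|_*^2$,
$$\|\rho_i\|_i\le\omega\cdot2r^2\cdot9^2=324r^2,\qquad \|\tilde F_i\|_i\le\frac{\Psi(0.06)-\Psi(0.03)}{0.03}\le0.26 .$$
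Also $\|G_i\|_i\le0.0072/r$ and $\nu_i\le0.85r$. Thus $\gamma_1\le0.52$, $\gamma_2\le0.013$ and $\gamma_3\le0.014$, so (5) holds with $\gamma=\frac23$. On this small tube, Theorems 1–3 hold with $\sigma=\frac16$ for every $N$.

**Example 2 (oscillators).** Take van der Pol agents $\dot x_1=x_2$, $\dot x_2=-x_1+(1-x_1^2)x_2+u$, with the leader on the limit cycle. The input can reduce the linearization to a double integrator, so the agents are stabilizable. The last part of Proposition 2(c) applies. With graded weights, Theorem 3 holds on any leader-rooted digraph and for any prescribed bounded set of initial errors.

## VIII. Conclusion

For known analytic agents satisfying Assumption 1, a single fuzzy critic per agent gives exponential consensus, exponential weight convergence and an explicit Nash gap on the tube. Neither excitation nor solvability of the HJ equations is assumed. We have not treated arbitrary weights on graphs with strong cycles, non-analytic or unknown dynamics, or deviations that leave the tube.

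## Appendix: Proof of Proposition 2

**Lemma 5.** Let $(A,B)$ be stabilizable and let $\ell(z,u)$ be a positive definite quadratic form. There are $c,C,\lambda>0$ such that, for every small $\eta>0$, some smooth $P(\xi)$ satisfies, on $\Omega$, $cI\le P\le CI$ and
$$z^T(\mathcal DP)z+\min_u\{2z^TP(Az+Bu)+\ell(z,u)\}=z^TEz,\qquad |E|\le\eta.\tag{15}$$
The minimizer is $u=-Kz$ with $|K|\le C$, and under it $\frac d{dt}z^TPz\le-2\lambda z^TPz$.

*Proof.* Let $P$ be the value matrix for the cost $\int_0^{t_f}\ell\,dt$, with $t_f\ge2$. It is smooth in $\xi$. Stabilizability bounds it above, and the value for horizon 1 bounds it below.

The Riccati equation is (15) with $E=\partial P/\partial t_f$. Differentiate that equation in $t_f$ and integrate along the optimal path $z^*$ from $z$. This gives $z^TEz=\min_u\ell(z^*(t_f),u)$.

The total cost is at most $C|z|^2$, so $|z^*(t)|^2\le C|z|^2/t_f$ for some $t\le t_f-1$. By optimality, the remaining cost is at most $C|z|^2/t_f$. Variation of constants then gives
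$$|z^*(t_f)|^2\le C\int_{t_f-1}^{t_f}(|z^*|^2+|u^*|^2)\,dt\le C|z|^2/t_f .$$
Take $t_f$ large. The last claim follows from $\frac d{dt}z^TPz=z^TEz-\ell(z,-Kz)$. ∎

In all three cases we take $\omega=2$ and $\gamma=\frac12$. The holomorphy requirement holds because the radii are small or the data are entire.

**Case (a).** Take $T_i=S^{1/2}/r$ and $\bar V=0$, and let $A_iy_i$ be the linear part of $F_i$. The hypothesis supplies rates $\lambda_i$ independent of $r$, and $\|\tilde F_i\|_i=O(r)$. Fix $r$ so that $\gamma_1\le\frac14$, and put $\delta_i=3\|\rho_i\|_i$. These choices do not depend on $s$. Since $c_{ij}=0$ and $\nu_j=O(s)$, we have $\gamma_2,\gamma_3=O(s)$. Thus (5) holds for small $s$.

**Case (b).** Apply Lemma 5 to agent $i$ with $\ell=h_i^2z^TQ_{ii}z+u^TR_{ii}u$, obtaining $P_i$. Suppose $\Gamma$ has spectral radius below $\eta$. A small multiple $r$ of $(\eta I-\Gamma)^{-1}\mathbf 1$ satisfies $0<r_i\le\eta$ and $\Gamma r\le\eta r$. Hence
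$$\sum_j\frac{a_{ij}}{h_i}r_j\le\eta r_i,\qquad \sum_{j\ne i}|R_{ij}|r_j^2\le\eta^2r_i^2.\tag{16}$$

Take $T_i=P_i^{1/2}/r_i$, $\bar V_i=z_i^TP_iz_i$ and $\delta_i=\sqrt\eta\,r_i^2$. Let $A_iy_i$ be the linear part of $F_i+G_i\bar u_i$. Lemma 5 supplies the rates $\lambda_i$. With $C$ depending only on the data named in (b),
$$\|\tilde F_i\|_i\le Cr_i,\quad \|G_i\|_i\le C/r_i,\quad \|\bar u_i\|_i\le Cr_i,\quad \nu_i\le C\sqrt\eta\,r_i,\quad \|c_{ij}\|_i\le C|R_{ij}|r_j .$$

The residual $\rho_i$ is the sum of the form $z_i^TEz_i$ from (15), terms of degree at least three in $z_i$, the difference $e_i^TQ_{ii}e_i-h_i^2z_i^TQ_{ii}z_i$, and $\sum_{j\ne i}\bar u_j^TR_{ij}\bar u_j$. By (16), $\|\rho_i\|_i\le C\eta r_i^2$. Consequently $\|\rho\|_X$, $\gamma_1$, $\gamma_2$ and $\gamma_3$ are all at most $C\sqrt\eta$. A small fixed $\eta=\eta_0$ gives (5).

On an acyclic graph $\Gamma$ is nilpotent, so stabilizability suffices. Conversely, under Assumption 1, Lemma 3 shows that the loop closed by $\bar u$ decays exponentially, uniformly in $\xi$. So does its linearization, which supplies the inputs required in Definition 1.

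**Case (c).** Let $C$ denote constants independent of $r,s,\eta$ and of a parameter $\vartheta$ introduced below. Let $o$ denote quantities whose norms tend to 0 as $r,s\to0$ with the other parameters fixed.

*Reduction.* In suitable orthonormal coordinates $x=(x^a,x^b)$, we have $g_i=(0;\tilde g_i)$ with $\tilde g_i$ of full row rank. If $x^a$ is absent, omit the corresponding terms. The pair $(A,B)=(\partial f^a/\partial x^a,\partial f^a/\partial x^b)$ is stabilizable, since the component $z^b$ of a stabilized trajectory serves as its input.

Lemma 5 with $\ell=z^TQz$ gives $P_0$ and $K$. If $Q_b$ is the lower right block of $Q$, completing the square yields
$$z^{aT}(\mathcal DP_0)z^a+2z^{aT}P_0(Az^a+Bz^b)+z^TQz=z^{aT}Ez^a+\zeta^TQ_b\zeta,\qquad \zeta=z^b+Kz^a.\tag{17}$$

Gaussian elimination gives $H=H^-H^+$, where $H^-$ is lower triangular with positive diagonal and $H^+$ is unit upper triangular. Elimination creates entries only along paths, so both factors vanish at $(i,j)$ when $\mathrm d(i,j)=\infty$. Put
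$$\zeta_i=z_i^b+Kz_i^a,\qquad \pi_i=\sum_{j\ge i}H^+_{ij}\zeta_j,\qquad \bar e_i=e_i^b+Ke_i^a=\sum_{j\le i}H^-_{ij}\pi_j .$$

*Initial critics.* Let $S_i=\tilde g_i(\xi)(R_i^0)^{-1}\tilde g_i(\xi)^T$. Let $P_i>0$ be the smooth solution of $P_iS_iP_i=(H^-_{ii})^2Q_b$. Along $\dot\pi_j=-S_jP_j\pi_j/s_j$, with $\xi$ frozen, define
$$\Xi_i(\xi,\pi)=\int_0^\infty\big(\bar e_i^TQ_b\bar e_i+\pi_i^TP_iS_iP_i\pi_i\big)dt .$$
This quadratic form involves only $\pi_j$ with $j\le i$. Its $(i,i)$ block is $s_iP_i$. Its $(j,k)$ block and the $\xi$-derivative of that block are $O(s_{\min(j,k)})$. For $\chi\in(0,1)$, take
$$\bar V_i=e_i^{aT}P_0e_i^a+\Xi_i,\qquad y_{N+i}=\frac{P_0^{1/2}z_i^a}{r},\qquad y_i=\frac{P_i^{1/2}\zeta_i}{r\chi^i}.$$

Since $H^+$ is triangular and $s_{j-1}=s\,s_j$,
$$\|\partial\Xi_i/\partial\zeta_j\|_i\le Crs_{\min(i,j)},\qquad \partial\Xi_i/\partial\zeta_i=2s_i(P_i\pi_i+r\,o).$$
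Under $\bar u$, both $\dot\zeta_i$ and $\dot\pi_i$ therefore have the form $-s_i^{-1}(S_iP_i\pi_i+r\,o)$. Also,
$$\bar u_i^TR_{ii}\bar u_i=\pi_i^TP_iS_iP_i\pi_i+r^2o,\qquad \bar u_j^TR_{ij}\bar u_j=r^2o\quad(j\ne i).$$
Apply (17) to $e_i$ and use the Lyapunov equation of $\Xi_i$. The leading terms of $\rho_i$ cancel, leaving
$$\|\rho_i\|_i\le(C\eta+o)r^2 .$$

*Choice of constants.* For the active block take $A_i=-P_i^{1/2}S_iP_i^{1/2}/s_i$ and $\lambda_i=c/s_i$, with $c>0$ small and fixed. For the passive block take the matrix that $A-BK$ induces in the coordinate $y_{N+i}$, with the rate from Lemma 5.

The remaining leading couplings are $B\zeta_i$ in the passive block and $\zeta_j$, $j>i$, in the active block. The radii give $\gamma_1\le C\chi+o$, with $C$ independent of $\chi$. Fix $\chi$ so that $C\chi\le\frac18$.

Put $\delta_i=r^2\vartheta^{N+1-i}$ with $0<\vartheta<1$. Then $\|G_j\|_j\le C/r$ and $\nu_j\le C\delta_j/(rs_j)$. Hence $\|c_{ij}\|_i\nu_j$ is at most $C\delta_j$ for $j<i$ and at most $Cs\delta_j$ for $j>i$. It follows that
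$$\gamma_2\le C\vartheta,\qquad \gamma_3\le C(\vartheta+s\vartheta^{-N}),\qquad \|\rho\|_X\le(C\eta+o)\vartheta^{-N}.$$
Choose $\vartheta$ small, then $\eta$, and then $r$ and $s$. This gives (5).

Under the additional hypotheses of (c), $f^a$ is affine and $\tilde g_i$ is constant. The only nonlinear remainder comes from $f^b$, and it enters each term $o$ with a factor at most $s$. So $o\to0$ as $s\to0$ for every fixed $r$. We may therefore first take $r$ large enough to cover the prescribed set of errors, and then take $s$ small. ∎

## References

[1] H. Zhang, J. Zhang, G.-H. Yang and Y. Luo, "Leader-based optimal coordination control for the consensus problem of multiagent differential games via fuzzy adaptive dynamic programming," *IEEE Trans. Fuzzy Syst.*, vol. 23, 2015; arXiv:1711.11419.

[2] K. G. Vamvoudakis, F. L. Lewis and G. R. Hudas, "Multi-agent differential graphical games: Online adaptive learning solution for synchronization with optimality," *Automatica*, vol. 48, 2012.

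[3] R. Kamalapurkar, J. R. Klotz, P. Walters and W. E. Dixon, "Model-based reinforcement learning in differential graphical games," *IEEE Trans. Control Netw. Syst.*, vol. 5, 2018.

[4] T. D. Vu and M. Doan, "Inverse-optimal fixed-time integral reinforcement learning for unknown nonlinear leader-follower multi-agent systems," arXiv:2611.14927, 2026.

[5] M. Liu, Y. Wan, V. G. Lopez, F. L. Lewis, G. A. Hewer and K. Estabridis, "Differential graphical game with distributed global Nash solution," *IEEE Trans. Control Netw. Syst.*, vol. 8, 2021.

[6] A. Bressan, "Noncooperative differential games," *Milan J. Math.*, vol. 79, 2011.

[7] D. L. Lukes, "Optimal regulation of nonlinear dynamical systems," *SIAM J. Control*, vol. 7, 1969.

[8] G. P. Papavassilopoulos and J. B. Cruz, Jr., "On the uniqueness of Nash strategies for a class of analytic differential games," *J. Optim. Theory Appl.*, vol. 27, 1979.

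[9] M. Cirant and D. F. Redaelli, "Some remarks on linear-quadratic closed-loop games with many players," arXiv:2401.06534, 2024.

[10] D. F. Redaelli, "Short-time existence and uniqueness for some infinite-dimensional Nash systems," arXiv:2411.18356, 2024.

[11] M. Cirant and D. F. Redaelli, "On the unimportance of distant players in sparse stochastic differential network games," arXiv:2604.27157, 2026.

[12] J. Duchon and R. Robert, "Global vortex sheet solutions of Euler equations in the plane," *J. Differential Equations*, vol. 73, 1988.

[13] K. Tanaka, H. Yoshida, H. Ohtake and H. O. Wang, "A sum-of-squares approach to modeling and control of nonlinear dynamical systems with polynomial fuzzy systems," *IEEE Trans. Fuzzy Syst.*, vol. 17, 2009.

[14] T. Bian and Z.-P. Jiang, "Value iteration and adaptive dynamic programming for data-driven adaptive optimal control design," *Automatica*, vol. 71, 2016.

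[15] H. J. Kushner and P. Dupuis, *Numerical Methods for Stochastic Control Problems in Continuous Time*, 2nd ed. Springer, 2001.

[16] M. G. Crandall and P.-L. Lions, "Two approximations of solutions of Hamilton–Jacobi equations," *Math. Comp.*, vol. 43, 1984.

[17] G. Qu, A. Wierman and N. Li, "Scalable reinforcement learning for multi-agent networked systems," arXiv:1912.02906, 2019.

[18] A. Berman and R. J. Plemmons, *Nonnegative Matrices in the Mathematical Sciences*. SIAM, 1994.

[19] O. D. Kellogg, "On bounded polynomials in several variables," *Math. Z.*, vol. 27, 1928.
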